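# Robust Sequence Networked Submodular Maximization: Counterexamples and a Short Proof of a Corrected Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the RoseNets problem of Shi et al. (2023). A sequence of $k$ vertices of a directed graph is selected, an adversary removes $\tau$ of them, and the utility is a submodular function of the edges induced by the rest. The main theorem of that paper is false as stated. Its algorithm has no positive approximation ratio for any $\tau\ge1$, and one term of its bound can exceed 1. Unless P = NP, no algorithm achieves a positive ratio in polynomial time when $\tau$ is part of the input. We then give a different algorithm, polynomial for each fixed $\tau$, that achieves the claimed ratios once the miscalculated term is corrected. The guarantee holds for every directed graph and all $1\le\tau\le k$, and can be made arbitrarily close to $1/(2d_{\rm in}+2)$. Its proof consists of two short lemmas and uses no earlier approximation result.

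## Introduction

A set function is submodular if the gain from an additional element can only decrease as the set grows. For a monotone submodular function under a cardinality constraint, greedy selection obtains a $1-1/\mathrm e$ fraction of the optimum (Nemhauser, Wolsey, and Fisher 1978).

When the order of selection matters, one can join the elements by directed edges and evaluate a submodular function on the edges that point forward in the sequence (Tschiatschek, Singla, and Krause 2017). Shi et al. (2023) introduced the robust version of this model, called RoseNets, in which some selected elements are removed afterwards.

For example, give every edge weight 1 and allow one removal. A star on four elements has utility 3, but loses all of it with its center. Two disjoint edges have utility only 2, but always retain 1.

Shi et al. claim that two consecutive greedy passes achieve a ratio bounded below in terms of the degrees alone. This statement is false, so it has no proof, simpler or otherwise. We keep the problem, the range of parameters and the corrected ratios, and change the algorithm. The contributions are as follows.

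1. We refute both theorems of Shi et al. and locate the errors. We also show that a repair covering all $k$ and $\tau$ cannot run in polynomial time unless P = NP.
2. We prove a ratio that is at least their corrected bounds, for all $k$ and $\tau$, in time $n^{O(\tau^3)}$. The proof needs one averaging argument and one charging argument. It has no recurrence and no case analysis on the positions of the removed elements.
3. We recover their count of $O(k|E|)$ function evaluations in two settings. On acyclic graphs with fixed $\tau$ and large $k$, we obtain the whole corrected bound. On arbitrary graphs with $\tau=1$, we improve its first term.

## Related Works

For set functions, Orlin, Schulz, and Udwani (2018) gave the first constant ratios against the removal of $\tau=o(\sqrt k)$ elements, and Bogunovic et al. (2017) enlarged this range. From these works we take the plan of separating a small robust part from a part with small marginal gains. We also follow them in comparing with an optimal solution from which a convenient set has been removed. Enumerating a small part before running greedy is a standard device (Khuller, Moss, and Naor 1999).

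For sequences, Sallam et al. (2020) analyzed two greedy passes when the objective is submodular on elements and the removed elements are contiguous. They noted the danger of removing the first elements of both passes, and our second counterexample is an instance of that remark. Shi et al. (2023) carried the two-pass algorithm over to the networked model with arbitrary removals. We know of no earlier correction or alternative proof of their theorems.

Without removals, Mitrovic et al. (2018) proved the ratio $(1-\mathrm e^{-(1-1/k)})/(2d_{\rm in}+1)$ for Sequence-Greedy. Our subroutine is a filtered version of that algorithm, and we use their observation that one round blocks at most $2d_{\rm in}$ edges. In place of their recurrence, we charge in blocks, as in the analysis of greedy on independence systems (Fisher, Nemhauser, and Wolsey 1978; Calinescu et al. 2011). The random sampling in Lemma 1 is adapted from work on fault-tolerant spanners (Dinitz and Krauthgamer 2011; Bodwin and Patel 2019).

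## System Model and Problem Definition

Let $G=(V,E)$ be a directed graph with $n$ elements and at least one edge. Self-loops are allowed and count toward both the in-degree and the out-degree. We call $G$ *acyclic* if it has no directed cycles other than loops.

Let $h:2^E\to\mathbb R_{\ge0}$ be monotone and submodular, and write $h(F\mid A)=h(A\cup F)-h(A)$. We assume $h(\emptyset)=0$. This loses nothing, since a ratio achieved for $h-h(\emptyset)$ is also achieved for $h$.

A sequence $\sigma$ has distinct elements. It induces the set $E(\sigma)$ of edges $(u,v)$ with $u,v\in\sigma$ such that $u$ equals or precedes $v$. Its utility is $f(\sigma)=h(E(\sigma))$. Deleting the elements of $Z$ leaves the sequence $\sigma-Z$.

**Definition 1** (Shi et al. 2023). Given $1\le\tau\le k\le n$, the RoseNets problem is to maximize
$$g(\sigma)=\min_{Z\subseteq V,\ |Z|\le\tau}f(\sigma-Z)$$
over sequences of length at most $k$.

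Passing to a subsequence cannot increase $f$ or $g$. We may therefore fix an optimal sequence $\sigma^*$ of length $k$, and we put $\mathrm{OPT}=g(\sigma^*)$. With $d_{\rm in}$ and $d_{\rm out}$ the maximum in-degree and out-degree, let
$$\Delta=d_{\rm in}+d_{\rm out},\qquad \alpha=2d_{\rm in}+1,\qquad \beta=\Delta+1 .$$

## Robust Algorithm and Theoretical Results

We first explain why the published algorithm has to be replaced. It builds a sequence $\sigma_1$ of length $\tau$, then builds a sequence $\sigma_2$ of length $k-\tau$ from scratch in $G-\sigma_1$, and returns their concatenation. Each pass repeatedly takes an edge of largest marginal gain whose head is unselected, and appends its missing endpoints. When one position remains in a pass, only edges that need one new element are considered.

Put $\kappa=1-\mathrm e^{-(1-1/k)}$, $\gamma=\mathrm e^{\frac{k-3}{k-2}}$ and $\eta=\mathrm e^{\frac{k-2\tau-1}{k-\tau-1}}$. For $k\ge3$, the two theorems of Shi et al. claim the ratios
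$$\max\left\{\frac{\kappa}{\alpha\beta},\ \frac{\gamma^{1/d_{\rm in}}-1}{\beta\gamma^{1/d_{\rm in}}-1}\right\}\qquad(\tau=1),\tag{1}$$
$$\max\left\{\frac{\kappa}{\alpha\beta},\ \frac{\tau\alpha\beta(\eta^{1/d_{\rm in}}-1)}{\tau\alpha\eta^{1/d_{\rm in}}-\beta\kappa}\right\}\qquad(1\le\tau\le k).\tag{2}$$

**Proposition 1.** *For every $\tau\ge1$ and $k\ge\max\{4,\tau+1\}$, the two-pass algorithm has no positive approximation ratio, even on acyclic graphs with $d_{\rm in}=1$ and $d_{\rm out}\le2$.*

**Proof.** Let $0<\varepsilon<1/2$. Both instances below contain $k$ filler elements, each with a loop that adds $\varepsilon$ to the utility.

For $\tau=1$, add disjoint edges $(a,b)$ and $(a',b')$ of weight 1, and a loop at $a$ of weight $2\varepsilon$. Let $h$ be the total weight. The sequence $\langle a,b,a',b'\rangle$ shows that $\mathrm{OPT}\ge1$. The first pass selects $a$. The second selects $a',b'$ and then $k-3$ fillers. Removing $b'$ leaves utility $(k-1)\varepsilon$.

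For $\tau\ge2$, add instead $\tau+1$ special elements, each with a loop. Every nonempty set of special loops contributes exactly 1 to $h$. Selecting all special elements shows that $\mathrm{OPT}\ge1$. Each pass selects one special element and then only fillers. Removing these two special elements leaves utility $(k-2)\varepsilon$.

In both cases, let $\varepsilon\to0$. ∎

The published proof fails at its Equation (5). That step asserts that the first elements of the two passes are together worth at least any edge at the removed element. In the first instance it reads $2\varepsilon\ge1$. The corresponding step for general $\tau$ reads $(\tau-1)\varepsilon\ge1$ in the second instance.

The second term of (2) has a separate error. For $d_{\rm in}=d_{\rm out}=1$, $\tau=2$ and $k\to\infty$, it tends to about $2.15$, which no algorithm can achieve. Its derivation calls for the value of $q(x-1)/(x-qc)$ at $q=1/\beta$, where $x=\eta^{1/d_{\rm in}}$ and $c=\kappa/(\tau\alpha)$. The printed term is the value at $q=\beta$. The *corrected term* is therefore
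$$\frac{\eta^{1/d_{\rm in}}-1}{\beta\eta^{1/d_{\rm in}}-\kappa/(\tau\alpha)}\qquad(k\ge2\tau+1).\tag{3}$$
The restriction on $k$ discards nothing. For $\tau<k\le2\tau$ the expression is undefined, negative or greater than 1, and for $k=\tau$ we have $\mathrm{OPT}=0$.

The claimed running time cannot be kept in general either.

**Proposition 2.** *Unless P = NP, no algorithm running in time polynomial in $n$, $k$ and $\tau$ has a positive ratio on every instance. This holds even if the ratio may depend on the instance, $G$ is acyclic, and $h(F)=|F|$.*

**Proof.** Orient a simple undirected graph acyclically and set $k=\tau+2$. The adversary can reduce a sequence of length $k$ to any two of its elements, and a shorter sequence to at most one. Hence $g(\sigma)>0$ exactly when $\sigma$ lists a $k$-clique in topological order. An algorithm with a positive ratio would thus decide CLIQUE. ∎

Under the Exponential Time Hypothesis, $k$-CLIQUE cannot be solved in time $\varphi(k)n^{o(k)}$ for any computable $\varphi$ (Chen et al. 2006). Under that hypothesis, the same reduction rules out time $\varphi(\tau)n^{o(\tau)}$.

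### The Corrected Algorithm

A sequence withstands removals if its utility is assembled from small gains, because $\tau$ elements meet at most $\tau\Delta$ edges. We therefore run greedy only on edges whose gain over a reference set $A$ is small. The set $A$ serves only to measure gains and takes up no positions in the sequence.

> **Algorithm 1: LightGreedy$(A,\theta)$**
>
> 1. Start with the empty sequence $\sigma$ and $F=\emptyset$.
> 2. For $i=1,\dots,\lfloor k/2\rfloor$:
>    - The *candidates* are the edges $e=(u,v)$ with $h(e\mid A)\le\theta$ and $v\notin\sigma$. If there are none, set $w_i=0$ and skip this round.
>    - Choose a candidate $e_i=(u,v)$ maximizing $w_i=h(e_i\mid A\cup F)$, and add it to $F$.
>    - Append $u$ and then $v$ to $\sigma$, omitting an element that is already present.
> 3. Return $\sigma$ and $W=\sum_i w_i$.

The reference set and the threshold come from short sequences. Fix an integer $s\ge1$ and put $L=6s(\tau+1)^2$.

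> **Algorithm 2**
>
> 1. Let $\mathcal S$ be the set of sequences of length at most $\min\{k,L\}$, and let $M=\max_{\pi\in\mathcal S}g(\pi)$.
> 2. For each $\pi\in\mathcal S$, run LightGreedy$(E(\pi),M/s)$.
> 3. Among the sequences in $\mathcal S$ and those found in Step 2, return one maximizing $g$.

There are at most $(n+1)^L$ sequences in $\mathcal S$, and each value of $g$ takes at most $(n+1)^\tau$ evaluations of $h$. The running time is thus $n^{O(s\tau^2)}$.

### Theoretical Results

For one removal, a single call to LightGreedy already improves the first term of (1). Theorem 2 is the main result and does not depend on Theorem 1.

**Theorem 1.** *For $\tau=1$, the ratio $1/(\alpha\beta)$ can be achieved in polynomial time with $O(k|E|)$ evaluations of $h$.*

**Theorem 2.** *For every directed graph and all $1\le\tau\le k$, Algorithm 2 achieves the ratio*
$$\frac{1}{1+\alpha+\alpha\tau\Delta/s}.$$
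*If $G$ is acyclic and $k\ge L$, the same ratio can be achieved with $O(k|E|)+L^{O(\tau)}$ evaluations of $h$.*

As $s$ grows, this ratio tends to $1/(2d_{\rm in}+2)$. Taking $s$ proportional to $\tau$ is enough to reach the claimed bounds.

**Corollary 1.** *With $s=40\tau$, Algorithm 2 runs in time $n^{O(\tau^3)}$. Its ratio is at least both terms of (1), the first term of (2), and the corrected term (3).*

**Proof.** The ratio is $1/D$ with $D=1+\alpha+\alpha\Delta/40$. Since $\alpha\Delta\ge6$, we have $D\le\alpha+\alpha\Delta=\alpha\beta$. This covers the first terms.

The other two terms have the form $(x-1)/(\beta x-c)$ with $1\le x\le\mathrm e^{1/d_{\rm in}}$ and $c\le1$. This is zero at $x=1$, and otherwise
$$\frac{x-1}{\beta x-c}\le\frac{x-1}{\beta x-1}=\Big(1+\frac{\Delta}{1-1/x}\Big)^{-1}\le\Big(1+\frac{\Delta}{1-\mathrm e^{-1/d_{\rm in}}}\Big)^{-1}.$$
It remains to check that $\alpha(1/\Delta+1/40)\le1/(1-\mathrm e^{-1/d_{\rm in}})$. For $d_{\rm in}=1$, the left side is at most $1.575$ and the right side exceeds $1.58$. For $d_{\rm in}\ge2$, the left side is at most $\frac52d_{\rm in}(\frac13+\frac1{40})<d_{\rm in}$ and the right side exceeds $d_{\rm in}$. ∎

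The theorems rest on two lemmas, both proved in full in the appendix. The first supplies a good reference set, and the second analyzes LightGreedy.

**Lemma 1.** *For every sequence $\omega$ there are a subsequence $\pi$ of length at most $L$, a subsequence $\pi'$ of $\pi$, and a set $Z$ with $|Z|\le\tau$, such that $A=E(\pi')$ satisfies*
$$h(A)\le g(\pi)\qquad\text{and}\qquad h(e\mid A)\le g(\pi)/s\quad\text{for all }e\in E(\omega-Z).$$
*Given $\omega$, these objects and $g(\pi)$ can be computed with $O(L|E|)+L^{O(\tau)}$ evaluations.*

**Lemma 2.** *Let $A\subseteq E$, $\theta\ge0$ and $|Z|\le\tau$. Suppose that $h(e\mid A)\le\theta$ for all $e\in E(\sigma^*-Z)$. Then the output $(\sigma,W)$ of LightGreedy$(A,\theta)$ satisfies $|\sigma|\le k$,*
$$W\le g(\sigma)+\tau\Delta\theta\qquad\text{and}\qquad \mathrm{OPT}\le h(A)+\alpha W.$$

### Proof of Theorem 1

Among sequences $\pi$ of length at most $\min\{k,4\}$, choose one maximizing
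$$\min_{z\in V}\ \max_{e\in E(\pi-z)}h(e),$$
where an empty maximum is 0. Call the resulting value $m$, so that $g(\pi)\ge m$. This choice uses only the $|E|$ values of single edges. Let $\sigma$ be the output of LightGreedy$(\emptyset,m)$, and return the better of $\pi$ and $\sigma$. In total this takes $O(k|E|)$ evaluations.

Some element $z$ meets all edges $e\in E(\sigma^*)$ with $h(e)>m$. Otherwise these edges include two disjoint edges or a triangle, whose endpoints form a subsequence of $\sigma^*$ that contradicts the maximality of $m$. Lemma 2 with $Z=\{z\}$ now gives
$$\mathrm{OPT}\le\alpha\,(g(\sigma)+\Delta m)\le\alpha\beta\max\{g(\sigma),g(\pi)\}.\qquad∎$$

### Proof of Theorem 2

Apply Lemma 1 to $\omega=\sigma^*$. Both $\pi$ and $\pi'$ belong to $\mathcal S$. Hence $g(\pi)\le M$, and Algorithm 2 calls LightGreedy$(A,M/s)$. By Lemma 2, the sequence $\sigma$ from that call satisfies
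$$\mathrm{OPT}\le M+\alpha\Big(g(\sigma)+\frac{\tau\Delta M}{s}\Big)\le\Big(1+\alpha+\frac{\alpha\tau\Delta}{s}\Big)\max\{M,g(\sigma)\}.$$
The returned sequence has robust value at least $\max\{M,g(\sigma)\}$, which proves the ratio.

If $G$ is acyclic and $k\ge L$, apply Lemma 1 instead to a topological order $\omega$ of $V$. Then $\pi$ is feasible and $E(\sigma^*-Z)\subseteq E(\omega-Z)$. Put $M=g(\pi)$ and call LightGreedy$(A,M/s)$ once. Return $\sigma$ if $W-\tau\Delta M/s>M$, and return $\pi$ otherwise.

By Lemma 2, this output has robust value at least $N=\max\{M,\,W-\tau\Delta M/s\}$, and
$$\mathrm{OPT}\le M+\alpha W\le(1+\alpha+\alpha\tau\Delta/s)N.$$
Since $L\le k$, the number of evaluations is $O(k|E|)+L^{O(\tau)}$. ∎

## Conclusion

The guarantee stated by Shi et al. fails for their algorithm. Its ratios, with one term corrected, are attainable over the whole range of parameters by comparing short sequences with greedy sequences built from small gains. The price is the running time. On general graphs Algorithm 2 is of theoretical interest only, since Corollary 1 uses $L=960$ already for $\tau=1$. We leave open whether the exponent $O(\tau^3)$ can be reduced to $O(\tau)$, and whether the faster bound for acyclic graphs extends to graphs with cycles.

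## Appendices: Omitted Proofs

### Proof of Lemma 1

We grow a subsequence of $\omega$ by repeatedly answering its worst removal with the best edge. Let $T=L/2=3s(\tau+1)^2$ and let $\pi_1$ be empty. For $j=1,\dots,T$:

- Let $Z_j\subseteq\pi_j$ be a worst removal for $\pi_j$, and put $A_j=E(\pi_j-Z_j)$. Thus $h(A_j)=g(\pi_j)$.
- Choose $e_j\in E(\omega-Z_j)$ maximizing $\delta_j=h(e_j\mid A_j)$. If $E(\omega-Z_j)$ is empty, the lemma already holds with $\pi=\pi_j$, $\pi'=\pi_j-Z_j$ and $Z=Z_j$.
- Let $\pi_{j+1}$ be the subsequence of $\omega$ consisting of the elements of $\pi_j$ and the endpoints of $e_j$.

Put $\pi=\pi_{T+1}$. Then $|\pi|\le L$, and $h(A_j)\le g(\pi)$ for every $j$. Take $Z=Z_j$ and $\pi'=\pi_j-Z_j$ for an index $j$ with the smallest $\delta_j$. Each round uses $O(|E|+(L+1)^\tau)$ evaluations, and $g(\pi)$ needs at most $(L+1)^\tau$ more. It remains to show that $\min_j\delta_j\le g(\pi)/s$.

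Form a random set $R\subseteq V$ by including each element independently with probability $p=1/(\tau+1)$. Call $j$ *good* if $R$ contains the endpoints of $e_j$ and no element of $Z_j$. Since $e_j$ avoids $Z_j$, this has probability at least
$$p^2(1-p)^\tau>\frac1{3(\tau+1)^2}=\frac sT .$$
Hence some $R$ has $s+1$ good indices $j_1<\dots<j_{s+1}$.

For $0\le t\le s$, let $B_t=\{e_{j_1},\dots,e_{j_t}\}$. These edges are induced by $\pi_{j_{t+1}}$. Their endpoints lie in $R$, and so lie outside $Z_{j_{t+1}}$. Thus $B_t\subseteq A_{j_{t+1}}$, and monotonicity and submodularity give
$$g(\pi)\ge h(A_{j_{s+1}})\ge h(B_s)=\sum_{t=1}^s h(e_{j_t}\mid B_{t-1})\ge\sum_{t=1}^s h(e_{j_t}\mid A_{j_t})\ge s\min_j\delta_j.\qquad∎$$

### Proof of Lemma 2

Each round appends at most two elements, so $|\sigma|\le k$. Let $F$ be the final set of chosen edges. The head of each chosen edge is new and is appended last, so $F\subseteq E(\sigma)$. By telescoping, $h(A\cup F)=h(A)+W$.

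*First inequality.* A removal of at most $\tau$ elements destroys at most $\tau\Delta$ edges of $F$, and each has $w_i\le h(e_i\mid A)\le\theta$. By submodularity, the surviving set $F'\subseteq F$ satisfies
$$h(F')\ge h(F'\mid A)\ge\sum_{e_i\in F'}w_i\ge W-\tau\Delta\theta .$$
Hence $g(\sigma)\ge W-\tau\Delta\theta$.

*Second inequality.* We may assume that $Z$ meets $\sigma^*$. Otherwise replace $Z$ by any one element of $\sigma^*$, which preserves the hypothesis. Then $\rho=\sigma^*-Z$ has at most $k-1\le2\lfloor k/2\rfloor$ elements, and $\mathrm{OPT}\le f(\rho)$.

List the elements of $\rho$ as $v_1,v_2,\dots$ in the order in which they enter $\sigma$, placing last those that never enter. For $1\le i\le\lfloor k/2\rfloor$, let $P_i$ be the set of edges of $E(\rho)$ with head $v_{2i-1}$ or $v_{2i}$, ignoring indices beyond the end of the list. These sets partition $E(\rho)$, and $|P_i|\le2d_{\rm in}$.

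Before round $i$, the sequence $\sigma$ has at most $2i-2$ elements, so it contains neither $v_{2i-1}$ nor $v_{2i}$. Every $e\in P_i$ is therefore a candidate in round $i$. The greedy choice and submodularity give $h(e\mid A\cup F)\le w_i$. Consequently,
$$\mathrm{OPT}\le h(E(\rho))\le h(A\cup F)+\sum_i\sum_{e\in P_i}h(e\mid A\cup F)\le h(A)+W+2d_{\rm in}W=h(A)+\alpha W.\qquad∎$$
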